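# Damped Prioritized Linearizers Create No Robust Sliding Modes in Analytic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The prioritized input-output linearizer of An, Lee, and Park is discontinuous where the input gain matrix loses rank. We ask whether this discontinuity can act like a relay and keep the state on a thin set in spite of input disturbances. For real analytic plants with continuous commands and positive continuous damping, the answer is no, whatever the number of tasks and the type of rank loss. First, we show that if the plant can leave an analytic set at all, then some closed-loop solution leaves it immediately under an arbitrarily small continuous input disturbance. This excludes robust sliding modes of every order. The reason is a parity property of bounded rational maps. Next, we treat fully actuated analytic plants whose gain matrix depends only on the configuration, with $C^1$ commands and damping. From each initial state, a Baire-generic continuous disturbance admits a maximal Carathéodory solution that is singular at only countably many times. Finally, examples show that a $C^\infty$ plant can slide, that the undisturbed loop can lack Carathéodory solutions, and that smoothing the projector can create a robust trap.

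## 1 Introduction

Task priority resolves conflicts between outputs by letting each task act only in the null space of the tasks above it [3, 4]. An, Lee, and Park [1] used this idea to extend input-output linearization to systems with a singular input gain matrix. Damping keeps their control bounded, but the null-space projectors still jump at singular states. They therefore work with Krasovskii solutions, and they leave open the existence of trajectories that obey the error dynamics of all tasks. The distinction matters: An and Lee [2] observed that a Krasovskii solution running along the discontinuity set may violate the priority relations.

This suggests a question: **can priority force the state to slide?** A sliding mode keeps the state on a lower-dimensional set under all small input disturbances [5, 6]. Other ways of bounding a linearizing control do produce one. For $\dot x=u$, $y=x^2/2$, and the command $\dot y=-1$, the saturated linearizer is $u=-\operatorname{sgn}x$ near the singularity. A recent continuation-based linearizer also has a Filippov sliding mode at folds [7].

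We prove that the damped prioritized linearizer of an analytic plant never creates such a mode (Theorem 3.4 and Corollary 3.5). Counting dimensions does not explain this. The feedback $-x/\|x\|$ slides on a set of any codimension, and a prioritized loop can drive almost every initial state into a singularity of codimension two in finite time (Example 5.2). The explanation is algebraic. To leave a singular state, one needs an input that agrees with the feedback value which that same input brings about. This is a fixed point problem for a bounded rational map, and a generic shift of it has an odd number of solutions. For fully actuated plants, including velocity- and torque-controlled manipulators, the same fact answers the existence problem of [1] for generic disturbances (Theorem 4.3).

The closest earlier work is [2]. It proves nonsmoothness of prioritized inverse kinematics and obtains classical solutions for a restricted set of laws and initial values. Our results cover every initial state and allow drift. General existence theorems for directionally continuous or patchy vector fields [8, 9] cannot cover this class, because existence can fail without a disturbance. White noise restores solvability for every bounded measurable drift [10], but small continuous disturbances do not: $\dot x=-\operatorname{sgn}x+d$ has no Carathéodory solution from $0$ when $0<d<1$. Generic existence theorems such as [11] concern continuous vector fields. Degree obstructions such as [12] restrict the plants that discontinuous feedback can stabilize, whereas ours restricts a class of feedbacks even for $\dot x=u$. We know of no earlier treatment of the sliding question for prioritized control.

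Section 2 formulates the problem, and Section 3 solves it. Section 4 treats prescribed disturbances, and Section 5 gives the examples. The lemmas are proved in the appendices.

### 1.1 Notations

We follow [1] in writing $J_{1:i}=\operatorname{col}(J_1,\dots,J_i)$, $u_{1:i}=u_1+\dots+u_i$, and $M^+$ for the Moore–Penrose pseudoinverse. "Analytic" means real analytic. An *analytic set* is the common zero set of finitely many analytic functions. The space $C[0,T]$ consists of the continuous maps $[0,T]\to\mathbb R^m$ with the supremum norm. A property is *generic* in an open subset of this space if it fails only on a meager subset. Standard facts on Baire category can be found in [18, §8].

## 2 Prioritized Closed Loop and Sliding Problem

### 2.1 Projector Feedback

Consider the plant
$$\dot x=f(x)+G(x)u,\qquad y_i=h_i(x)\quad(1\le i\le k) \tag{1}$$
on a connected open set $\mathcal D\subset\mathbb R^n$, with $u\in\mathbb R^m$. As in [1], differentiating each component of $y_i$ until the input appears gives the vector $\kappa_i(x)+J_i(x)u$. The input gain matrix is $J=J_{1:k}$.

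**Assumption 2.1.** The maps $f$, $G$, $\kappa_i$, and $J_i$ are analytic on $\mathcal D$. □

Define
$$N_{1:0}=I,\qquad N_{1:i}=I-J_{1:i}^+J_{1:i},\qquad P_i=N_{1:i-1}-N_{1:i}.$$
The tuple $\mathbf N=(N_{1:1},\dots,N_{1:k})$ takes values in the compact set $\mathbb P$ of $k$-tuples of orthogonal projectors. It is discontinuous on the *singular set*
$$\Sigma=\Big\{x\in\mathcal D:\ \operatorname{rank}J_{1:i}(x)<\max_{\mathcal D}\operatorname{rank}J_{1:i}\ \text{ for some } i\Big\}.$$

Given commands $v_i(t,x)$, a free input $u_f(t,x)$, and dampings $\lambda_i(x)$, the canonical prioritized linearizer of [1] is
$$\begin{aligned}u^{\mathsf c}&=u_{1:k}+N_{1:k}u_f,\qquad u_{1:0}=0,\\ u_i&=N_{1:i-1}J_i^T\big(J_iN_{1:i-1}J_i^T+\lambda_i^2I\big)^{-1}(v_i-\kappa_i-J_iu_{1:i-1}).\end{aligned}\tag{2}$$
We have eliminated the LQ factors of [1] by the identity $L_{ii}Q_i=J_iN_{1:i-1}$. Only the following feature of (2) will be used.

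**Definition 2.2.** A *projector feedback* is a map $U(t,x)=\Psi(t,x,\mathbf N(x))$ with $\Psi:\mathbb R\times\mathcal D\times\mathbb P\to\mathbb R^m$ continuous. It is *rational* if, in addition,

1. $\Psi$ extends to a $C^1$ map on a neighborhood of its domain;
2. each $\Psi(t,x,\cdot)$ is, on $\mathbb P$, a polynomial map divided by a polynomial with no zero on $\mathbb P$. □

If $v_i$, $u_f$, and $\lambda_i>0$ are continuous, then (2) is a projector feedback. If they are $C^1$, it is rational. When $J_{1:i_0}$ has full row rank on $\mathcal D$, the dampings $\lambda_1,\dots,\lambda_{i_0}$ may vanish, since $u_{1:i_0}$ can then be treated as a function of $(t,x)$ alone.

The definition also covers the $\pi$-prioritized linearizers of [1] with objectives $\pi_i=\varphi_i(x,v_i-\kappa_i-J_iu)+\lambda_i^2\|P_iu\|^2$, where $\lambda_i>0$ and $\varphi_i\ge0$ is continuous and convex in its second argument. In that case $u_i$ minimizes the strongly convex function
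$$z\mapsto\varphi_i(x,v_i-\kappa_i-J_iu_{1:i-1}-J_iP_iz)+\lambda_i^2\|z\|^2$$
over $\mathbb R^m$, so it depends continuously on $(t,x,\mathbf N)$.

### 2.2 Solutions and Sliding Sets

With an input disturbance $d$, the closed loop is
$$\dot x=f(x)+G(x)\big(U(t,x)+d(t)\big). \tag{3}$$
A *Carathéodory solution* is a locally absolutely continuous curve that satisfies (3) almost everywhere. Along such a curve, the prioritized control is the one actually applied, up to $d$, so the equations of all $k$ tasks hold with the additive terms $J_id$.

A *Krasovskii solution* satisfies instead the inclusion in which $U(t,x)$ is replaced by $\bigcap_{\delta>0}\overline{\operatorname{co}}\{U(t,x'):\|x'-x\|\le\delta\}$. Every Carathéodory solution is a Krasovskii solution. By measurable selection, every Krasovskii solution is a trajectory of (1).

Let $\mathcal A(x_0)$ be the set of states that (1) can reach from $x_0$ within $\mathcal D$, using bounded measurable inputs.

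**Definition 2.3.** A set $\mathcal S\subset\mathcal D$ is a *(robust) sliding set* at $(t_0,x_0)$ if there is $\varepsilon>0$ with the following property. For every measurable $d$ with $\|d(t)\|\le\varepsilon$, every Krasovskii solution with $x(t_0)=x_0$ lies in $\mathcal S$ at all times in $[t_0,t_0+\varepsilon]$ at which it is defined. The sliding set is *trivial* if it contains $\mathcal A(x_0)$. □

A trivial sliding set owes nothing to the feedback. The origin is a nontrivial sliding set of the relay $\dot x=-\operatorname{sgn}x+d$, and of the twisting controller $\ddot y=-2\operatorname{sgn}y-\operatorname{sgn}\dot y+d$. The definition asks for neither attractivity nor a particular order of sliding.

**Sliding Problem:** *Can a prioritized linearizer have a nontrivial analytic sliding set, such as $\Sigma$?*

## 3 Absence of Sliding Modes

In this section we answer the question in the negative. The arguments use no relation between $J$ and $(f,G)$. Thus $J$ may be any analytic matrix function with $k$ row blocks and any number of columns.

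### 3.1 Fixed Points of Bounded Rational Maps

A bounded discontinuous map need not have even approximate fixed points. For example, $a=-a/\|a\|+b$ has no solution $a\neq0$ when $\|b\|<1$. This gap is what holds a sliding mode in place. Rational maps have no such gap.

**Lemma 3.1.** *Let $Y:\mathbb R^m\to\mathbb R^m$ and $\omega:\mathbb R^m\to\mathbb R$ be polynomial, with $\omega\not\equiv0$. Suppose that $R=Y/\omega$ is bounded on $\{\omega\ne0\}$. Then:*

1. *there is a nonzero real polynomial $\beta$ such that, whenever $\beta(b)\neq0$, the number of real solutions of*
$$a=R(a)+b,\qquad\omega(a)\ne0 \tag{4}$$
*is finite and odd;*
2. *the Jacobian satisfies $\inf\{\|DR(a)\|:\omega(a)\neq0\}=0$.* □

*Proof.* See Appendix A. ∎

The fraction need not be reduced. We can therefore make the solutions avoid the zeros of any further nonzero polynomial, by multiplying $Y$ and $\omega$ by it.

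The geometry of locally bounded rational maps is studied in [13]. Counting real preimages by complex conjugation is classical; compare the odd-degree property of invertible real rational maps in [14].

### 3.2 Limits of the Projectors Along Trajectories

The next lemma is a form of the Cayley–Hamilton formula for the pseudoinverse [15].

**Lemma 3.2.** *Given integers $\bar\rho_1,\dots,\bar\rho_k$, each between $0$ and the number of columns of $J$, there are analytic functions $\Delta_1,\dots,\Delta_k$ and an analytic map $\mathbf M$ on $\mathcal D$ with the following property. Put $\Delta=\Delta_1\cdots\Delta_k$. At each $x$ where $\operatorname{rank}J_{1:i}(x)\le\bar\rho_i$ for all $i$,*
$$\mathbf M(x)=\Delta(x)\mathbf N(x),\qquad \Delta_i(x)\ne0\iff\operatorname{rank}J_{1:i}(x)=\bar\rho_i. \tag{5}$$
□

*Proof.* See Appendix B. ∎

For the rest of this section, fix $x_0\in\mathcal D$ and let $\bar\rho_i$ be the largest rank of $J_{1:i}$ on $\mathcal A(x_0)$. Along a suitable family of trajectories, the projectors seen just after leaving $x_0$ depend rationally on the initial input.

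**Lemma 3.3.** *Let $\sigma:\mathcal D\to\mathbb R$ be analytic and not identically zero on $\mathcal A(x_0)$. There are a polynomial input $w(t)$ with $w(0)=0$, a polynomial $\omega\not\equiv0$ on $\mathbb R^m$, and a polynomial map $\mathbf Y$ with the following property. If $\omega(a)\ne0$, the trajectory $x_a$ of (1) with $x_a(0)=x_0$ and input $a+w(t)$ satisfies*

1. *$(\sigma\Delta)(x_a(t))\ne0$ for all small $t>0$;*
2. *$\mathbf N(x_a(t))\to\Pi(a):=\mathbf Y(a)/\omega(a)\in\mathbb P$ as $t\downarrow0$.* □

*Proof.* See Appendix C. ∎

### 3.3 Main Result

**Theorem 3.4.** *Suppose that Assumption 2.1 holds and $U$ is a projector feedback. Let $t_0\in\mathbb R$, $x_0\in\mathcal D$, and $\varepsilon>0$. Let $\sigma:\mathcal D\to\mathbb R$ be analytic and not identically zero on $\mathcal A(x_0)$.*

*Then there are $\tau>0$, a continuous disturbance with $\|d(t)\|<\varepsilon$ on $[t_0,t_0+\tau]$, and an analytic curve $x$ with $x(t_0)=x_0$ such that, at every $t\in(t_0,t_0+\tau]$, equation (3) holds and*
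$$\sigma(x(t))\ne0,\qquad \operatorname{rank}J_{1:i}(x(t))=\bar\rho_i\quad(1\le i\le k).$$
*Consequently, an analytic set is a sliding set at $(t_0,x_0)$ if and only if it contains $\mathcal A(x_0)$.* □

*Proof.* Take $w$, $\omega$, and $\Pi$ from Lemma 3.3. By the Stone–Weierstrass theorem, there is a polynomial map $\psi$ with $\|\psi-\Psi(t_0,x_0,\cdot)\|<\varepsilon/2$ on $\mathbb P$. The map $R=\psi\circ\Pi$ is rational, with a positive power of $\omega$ as denominator. It is bounded because $\mathbb P$ is compact.

Apply Lemma 3.1, and choose $b$ with $\|b\|<\varepsilon/2$ and $\beta(b)\ne0$. Then (4) has a solution $a$, and
$$\|a-\Psi(t_0,x_0,\Pi(a))\|<\varepsilon. \tag{6}$$

Put $x(t)=x_a(t-t_0)$. For small $t-t_0>0$, define
$$d(t)=a+w(t-t_0)-U(t,x(t)).$$
Equation (3) then holds by construction. By Lemmas 3.2 and 3.3, $\sigma(x(t))\neq0$, the ranks equal $\bar\rho_i$, and $\mathbf N(x(t))=(\mathbf M/\Delta)(x(t))$ is continuous in $t$. As $t\downarrow t_0$, the value $d(t)$ tends to the vector in (6). Hence $d$ extends continuously to $t_0$, and its norm is less than $\varepsilon$ on a short interval.

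Finally, let $\mathcal S=\{\sigma_1=\dots=\sigma_j=0\}$. If $\mathcal S$ does not contain $\mathcal A(x_0)$, the first part with $\sigma=\sum\sigma_i^2$ shows that it is not a sliding set. If it does, every Krasovskii solution from $x_0$ stays in it. ∎

The theorem applies to $\Sigma$ and to the sets $\{\sigma=L_f\sigma=\dots=L_f^{j-1}\sigma=0\}$ of higher-order sliding. It also applies around any continuous nominal disturbance $d_0$, because $U+d_0$ is again a projector feedback.

To treat sets that are not analytic, we use two standard facts [17, Chapters 5 and 8].

- By the Hermann–Nagano theorem, the trajectories from $x_0$ lie in a connected immersed analytic manifold, the *orbit* of $x_0$. Its tangent spaces are spanned by the Lie algebra generated by $f$ and the columns of $G$.
- By Krener's theorem, switching among vector fields whose Lie algebra spans these tangent spaces reaches a set with nonempty interior in the orbit, within any positive time.

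**Corollary 3.5.** *Suppose that Assumption 2.1 holds and $U$ is a projector feedback. For every $(t_0,x_0)$, the following statements hold.*

*(a) Every sliding set at $(t_0,x_0)$ contains a nonempty open subset of the orbit of $x_0$. If the Lie algebra has rank $n$ on $\mathcal D$, every sliding set has nonempty interior.*

*(b) Put $F=f+GU(t_0,\cdot)$ and let $\eta>0$. If $W$ is Lipschitz near $x_0$ and $\nabla W\cdot F\le-\eta$ almost everywhere there, then $x_0$ is not a local minimizer of $W$.*

*(c) For every $\varepsilon>0$, there are a measurable $d$ with $\|d(t)\|\le\varepsilon$ and a Carathéodory solution from $(t_0,x_0)$ on an interval $[t_0,T)$, such that either $T=\infty$ or the solution lies in no compact subset of $\mathcal D$.* □

*Proof.* (a) The set $\mathcal A(x_0)$ has interior in the orbit. By analyticity of minors, $\bar\rho_i$ is therefore the largest rank of $J_{1:i}$ on the whole orbit.

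Take $\varepsilon$ from Definition 2.3, the curve of Theorem 3.4 with $\sigma=1$, and a time $t_1\in(t_0,t_0+\min\{\tau,\varepsilon\})$. By (5), the restriction of $U$ to the orbit is continuous near $(t_1,x(t_1))$. Continue the curve with any piecewise constant input $u$ that takes values in a small ball around $U(t_1,x(t_1))+d(t_1)$. For a short time, independent of $u$, the result solves (3) with the disturbance $u-U$, whose norm is less than $\varepsilon$. All points reached in this way belong to the sliding set. The fields $f+Gu$, with $u$ in that ball, generate the same Lie algebra as $f$ and the columns of $G$. Krener's theorem gives the claim.

(b) Let $L>0$ be a Lipschitz constant of $W$. Apply Theorem 3.4 to the plant $\dot x=u$ with the same $J$, the projector feedback $F$, $\sigma=1$, and $\varepsilon=\eta/(2L)$. The resulting curve lies outside $\Sigma$ for $t>t_0$, and $F$ is continuous outside $\Sigma$. For mollifications $W_\delta$ of $W$, it follows that
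$$\nabla W_\delta(x(t))\cdot\dot x(t)\le-\eta/2+o(1)\qquad(\delta\to0),$$
uniformly on compact subsets of a short interval $(t_0,t_0+\tau]$. Integrating and passing to the limit gives $W(x(t))\le W(x_0)-\eta(t-t_0)/2$.

(c) By Theorem 3.4 and Zorn's lemma, there is a pair $(x,d)$ on some $[t_0,T)$ that is maximal under extension. Suppose that $T<\infty$ and $x$ lies in a compact subset of $\mathcal D$. Then $x$ is Lipschitz and has a limit in $\mathcal D$ at $T$. Theorem 3.4 extends the pair beyond $T$, a contradiction. ∎

Item (b) excludes the usual reaching condition $\frac{d}{dt}\|\sigma(x)\|\le-\eta$ near a zero of $\sigma$, for every Lipschitz $\sigma$ whose zero set has measure zero.

**Remark 3.6.** The disturbance in (c) can be kept out of the nonsingular high-priority tasks. Suppose that $J_{1:i_0}$ has full row rank on $\mathcal D$ and that $u_{1:i_0}$ in (2) is analytic in $(t,x)$. Apply (c) to the plant
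$$\dot t=1,\qquad \dot x=f+Gu_{1:i_0}+GN_{1:i_0}u$$
with the feedback $u^{\mathsf c}-u_{1:i_0}$. The disturbance acting on (1) is then $N_{1:i_0}d$, which $J_{1:i_0}$ annihilates. □

## 4 Carathéodory Solutions Under Prescribed Disturbances

So far the disturbance was chosen together with the solution. In this section it is given in advance, and we show that most disturbances work. We pay for this with a structural assumption, which is in force throughout the section together with Assumption 2.1.

**Assumption 4.1.** The feedback $U$ is a rational projector feedback. The state is $x=(q,\dot q,\dots,q^{(r-1)})\in\mathcal D=\mathcal Q\times\mathbb R^{m(r-1)}$, where $r\ge1$ and $\mathcal Q\subset\mathbb R^m$. The plant is
$$q^{(r)}=\alpha(x)+B(x)u$$
with $B(x)$ invertible, and $J$ depends only on $q$. □

Prioritized inverse kinematics has $r=1$. A fully actuated rigid manipulator with position tasks has $r=2$. We assume nothing about the rank of $J$ or the geometry of $\Sigma$.

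### 4.1 Leaving a Singular State

Use Lemma 3.2 with the largest ranks on $\mathcal Q$. Then $\Delta\not\equiv0$, $\Sigma=\{x:\Delta(q)=0\}$, and (5) holds everywhere. For $x=(q_0,\dots,q_{r-1})$ and $a\in\mathbb R^m$, put
$$c(\theta,x,a)=\sum_{j=0}^{r-1}q_j\frac{\theta^j}{j!}+a\frac{\theta^r}{r!}.$$
The Taylor coefficients of $\theta\mapsto\Delta(c(\theta,x,a))$ at $0$ are polynomials in $a$ that depend continuously on $x$. They cannot all be the zero polynomial, since $\Delta$ would then vanish on an open set.

Let $\nu(x)$ be the index of the first nonzero one, and let $\Sigma_l=\{\nu=l\}$. The sets $\{\nu\ge l\}$ are closed in $\mathcal D$, so each $\Sigma_l$ is a countable union of compact sets. Moreover, $\Sigma=\bigcup_{l\ge1}\Sigma_l$.

**Lemma 4.2.** *Let $t_0\in\mathbb R$ and $x_0\in\Sigma_l$ with $l\geq1$. There is a nonzero polynomial $\beta$ such that each $b$ with $\beta(b)\ne0$ admits $\tau>0$ with the following property. Suppose that*
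$$x_1\in\Sigma_l,\qquad \|x_1-x_0\|\le\tau,\qquad |t_1-t_0|\le\tau,\qquad t_1<t_2\le t_1+\tau,$$
*and that $d$ is continuous with $\|d(t)-b\|\le\tau$ on $[t_1,t_2]$. Then (3) has a Carathéodory solution on $[t_1,t_2]$ with $x(t_1)=x_1$ and $x(t)\notin\Sigma$ for $t>t_1$.*

*This solution can be chosen to depend continuously on $(t_1,t_2,x_1,d)$, and on $d$ only through its restriction to $[t_1,t_2]$.* □

*Proof.* See Appendix D. ∎

In particular, a given continuous disturbance lets a solution leave $\Sigma$ from $(t_0,x_0)$ unless $d(t_0)$ lies in a proper algebraic subset of $\mathbb R^m$.

### 4.2 Main Result

Lemma 4.2 alone does not give a global solution. The returns to $\Sigma$ may accumulate, and the disturbance may take an exceptional value exactly at the accumulation time. The next proof shows that this happens only for a meager set of disturbances.

**Theorem 4.3.** *Suppose that Assumptions 2.1 and 4.1 hold. Fix $x^\circ\in\mathcal D$ and $T>0$. For generic $d\in C[0,T]$, system (3) has a Carathéodory solution with $x(0)=x^\circ$ such that*

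*(a) $x(t)\in\Sigma$ for at most countably many $t$;*

*(b) either $x$ is defined on $[0,T]$, or it is defined on some $[0,T')$ with $T'\le T$ and lies in no compact subset of $\mathcal D$.* □

*Proof.* **Step 1: a rule for continuing solutions.** For each choice of $l,t_0,x_0,b,\tau$ in Lemma 4.2, call the set
$$\{(t,x,b')\in\mathbb R\times\Sigma_l\times\mathbb R^m:\ |t-t_0|<\tau,\ \|x-x_0\|<\tau,\ \|b'-b\|<\tau\}$$
a *patch*. Let $\mathcal G$ be the union of all patches. Its part in each $\mathbb R\times\Sigma_l\times\mathbb R^m$ is relatively open. For each $(t,x)\in\mathbb R\times\Sigma$, the set $\{b:(t,x,b)\in\mathcal G\}$ is open and dense. By the Lindelöf property, we can fix a sequence of patches that covers $\mathcal G$.

Given $d$, start at $(0,x^\circ)$. From the current point $(t_1,x_1)$ with $t_1<T$, take one of the following steps.

- If $x_1\notin\Sigma$, follow the unique classical solution until it reaches $\Sigma$ or time $T$, or ceases to exist. Call this a *free arc*.
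- If $(t_1,x_1,d(t_1))\in\mathcal G$, take the first patch that contains this point. Let $t_2$ be the earliest of $t_1+\tau$, $T$, and the first time after $t_1$ at which $\|d(t)-b\|=\tau$. Follow the solution of Lemma 4.2 on $[t_1,t_2]$. Call this an *exit arc*.
- Otherwise stop, and say that $d$ *jams* at $(t_1,x_1)$.

We also stop if the path built so far lies in no compact subset of $\mathcal D$. Otherwise the path has bounded velocity and an endpoint in $\mathcal D$, so the construction continues through limit ordinals.

Each arc has positive duration, so the construction stops after countably many steps. Apart from its final time, the path can meet $\Sigma$ only where an arc begins. It is a Carathéodory solution, and it satisfies (a) and (b) unless $d$ jams. It remains to show that the jamming disturbances form a meager set.

**Step 2: measurability.** Let $t_\gamma(d)$ be the time reached after $\gamma$ steps, kept constant once the construction stops. Each stage is built from continuous solution maps on Borel sets, first hitting times of closed sets, and countable limits. By induction, the time, the path, and the stopping status after $\gamma$ steps are Borel functions of $d$, for each countable ordinal $\gamma$.

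For a rational $s$, the Borel sets $\{d:t_\gamma(d)\le s<t_{\gamma+1}(d)\}$ are pairwise disjoint as $\gamma$ varies. Since $C[0,T]$ is separable and complete, only countably many of them are nonmeager. Hence there is a countable $\gamma_0$ for which they are meager for all rational $s$. For generic $d$, the construction therefore stops within $\gamma_0$ steps. We truncate it there, so that all events below are Borel.

**Step 3: the latest jam.** Suppose that jamming occurs on a nonmeager set. Jamming at time $0$ occurs only on a nowhere dense set. By the Baire property, there are $l$, a compact set $\mathcal C\subset\Sigma_l$, and a ball
$$\mathcal O=\{d:\|d-d_0\|_\infty<\varepsilon\}$$
such that a generic $d\in\mathcal O$ jams at a point $(\bar t(d),\bar x(d))\in(0,T)\times\mathcal C$.

Let $\Lambda\subset[0,T]\times\mathcal C$ consist of the points whose every neighborhood contains $(\bar t(d),\bar x(d))$ for a nonmeager set of $d\in\mathcal O$. This set is compact. By second countability, a generic $d\in\mathcal O$ jams in $\Lambda$. In particular, $\Lambda\neq\emptyset$. Choose $(t^*,x^*)\in\Lambda$ with $t^*$ maximal.

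Choose $b$ with $\|b-d_0(t^*)\|<\varepsilon/2$ and $(t^*,x^*,b)\in\mathcal G$. Choose $\delta>0$ such that the closed $\delta$-ball around $x^*$ lies in $\mathcal D$ and
$$x\in\mathcal C,\quad \max\{|t-t^*|,\|x-x^*\|,\|b'-b\|\}\le\delta\quad\Longrightarrow\quad(t,x,b')\in\mathcal G. \tag{7}$$
Let $\mathsf M$ bound the right-hand side of (3) on that ball, for $t\in[0,T]$ and $d\in\mathcal O$. Choose $\eta>0$ such that $(\mathsf M+1)\eta<\delta$ and $\|d_0(t)-d_0(t^*)\|<\varepsilon/2$ whenever $|t-t^*|\le\eta$.

For a nonmeager set of $d\in\mathcal O$, we have $t^*-\eta<\bar t(d)\le t^*$ and $\|\bar x(d)-x^*\|<\eta$. Exit arcs end outside $\Sigma$, so free arcs occur arbitrarily shortly before $\bar t(d)$. Each such $d$ therefore admits positive rationals $s,s'$ with $t^*-\eta<s<s'<t^*$ such that
$$s\text{ is interior to a free arc},\qquad\|x(s)-x^*\|<\eta,\qquad\operatorname{dist}(x(s),\Sigma)>\mathsf M(s'-s). \tag{8}$$
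Fix one pair $(s,s')$ for which (8) holds on a nonmeager subset of $\mathcal O$.

**Step 4: changing the future of the disturbance.** Property (8) depends only on $d|_{[0,s]}$, because every earlier exit arc is complete before $s$. The restriction map $C[0,T]\to C[0,s]$ is continuous and open, so preimages of meager sets are meager. Hence (8) holds on a nonmeager Borel subset of the $\varepsilon$-ball around $d_0|_{[0,s]}$. It is therefore generic in some nonempty open subset $\mathcal O'$ of that ball.

Consider the open set
$$\mathcal O''=\Big\{d\in\mathcal O:\ d|_{[0,s]}\in\mathcal O',\ \max_{t\in[s',t^*]}\|d(t)-b\|<\delta\Big\}.$$
To see that it is nonempty, start with any element of $\mathcal O'$ and set $d=b$ on $[s',t^*]$. Interpolate $d-d_0$ linearly on $[s,s']$, and keep $d-d_0$ constant after $t^*$.

A generic $d\in\mathcal O''$ both satisfies (8) and jams at a point $(\bar t,\bar x)\in\Lambda$. Maximality of $t^*$ gives $\bar t\le t^*$. By (8) and the choice of $\eta$, the path stays in the $\delta$-ball around $x^*$ on $[s,\bar t]$, and $\bar t>s'$. Thus $\|d(\bar t)-b\|<\delta$, and (7) gives $(\bar t,\bar x,d(\bar t))\in\mathcal G$. This contradicts the definition of a jam. ∎

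## 5 Limits of the Results

Both examples use (2) with $k=1$ and $v_1=\kappa_1=0$. Thus $u^{\mathsf c}=N_{1:1}u_f$ for any positive damping, and $u_f$ plays the role of the lower-priority command.

**Example 5.1 (a smooth plant that slides).** Let $\varphi(s)=e^{-1/s^2}$ with $\varphi(0)=0$, and consider the $C^\infty$ plant
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=\varphi(x_1)\big(u_1+\operatorname{sgn}(x_1)u_2\big),\qquad y_1=x_3.$$
Here $u_1,u_2$ are the components of $u$, and $J_1=\varphi(x_1)(1,\operatorname{sgn}x_1)$. For $u_f=(0,2)$, the feedback equals $(-\operatorname{sgn}x_1,1)$ when $x_1\neq0$. Hence
$$\dot x_1=-\operatorname{sgn}x_1+d_1,$$
and the singular plane $\{x_1=0\}$ is a nontrivial sliding set. Theorem 3.4 therefore fails under the smoothness assumed in [1]. □

**Example 5.2 (capture, nonuniqueness, and smoothing).** Let $\dot x=u$ in $\mathbb R^2$, with $y_1=\|x\|^2/2$ and $u_f=(-2,0)$. Assumptions 2.1 and 4.1 hold, and $\Sigma=\{0\}$. In the complex coordinate $z=x_1+\mathrm ix_2$, the closed loop is
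$$\dot z=z/\bar z-1+d\quad(z\ne0),\qquad\dot z=-2+d\quad(z=0).$$

1. *The disturbance is needed.* For $d=0$, the quantity $|z|$ is constant along solutions, while the velocity at the origin is $-2$. So no Carathéodory solution starts at the origin. For constant $d=b$ with $|b-1|\ne1$, substitution shows that
$$z(t)=\frac{1-|b-1|^2}{2-\bar b}\,t$$
is a solution that leaves the origin.

2. *The singularity can capture almost every state.* For $d=1$, the curves $z(t)=e^{\mathrm ict}\sin(ct)/c$, with real $c\ne0$, are Carathéodory solutions. They are circles through the origin, and they cover the complement of the real axis. Every initial state off that axis reaches $\Sigma$ in finite time, and can then continue along any of the circles.

3. *Smoothing can create a trap.* Replace the projector by $I-J_1^T(J_1J_1^T+\mu^2)^{-1}J_1$ with $\mu>0$. In the variables $\zeta=z/\mu$ and $s=t/\mu$, the loop becomes
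$$\frac{d\zeta}{ds}=d-2+\frac{2\zeta\operatorname{Re}\zeta}{|\zeta|^2+1}.$$
For $d=1$, the point $\zeta=-1$ is an equilibrium with Jacobian $-I$. Hence there are $\varrho,\varepsilon>0$, independent of $\mu$, such that the disc $|z+\mu|\le\varrho\mu$ is forward invariant whenever $|d(t)-1|\le\varepsilon$. The smoothed law thus holds the state within $O(\mu)$ of $\Sigma$ with a fixed disturbance margin. Under the exact law with $d=1$, the solution $z=t-\mu$ starts at the center of the same disc and passes through $\Sigma$. □

Nonuniqueness at a singular point and dependence on the smoothing are both familiar from piecewise smooth systems [19]. The example shows that task priority produces them as well.

## 6 Conclusion

For analytic plants, the discontinuity of a damped prioritized linearizer cannot hold the state on a nontrivial analytic set against input disturbances. The obstruction is the parity of a rational fixed point problem. For fully actuated plants satisfying Assumption 4.1, it also gives Carathéodory solutions for generic continuous disturbances. Both theorems assert the existence of a solution. They give no uniqueness, and other Krasovskii solutions may remain on $\Sigma$.

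Three questions remain open: 1) whether Theorem 4.3 holds for underactuated plants; 2) whether one generic set of disturbances serves all initial states; and 3) whether Baire category can be replaced by probability one for a natural random disturbance.

## Appendix A. Proof of Lemma 3.1

Let $\ell=\deg\omega$ and $\mathsf M=\sup\|R\|$. Every component of $Y$ has degree at most $\ell$. Otherwise $R$ would be unbounded along a ray on which neither the leading form of that component nor that of $\omega$ vanishes. Hence
$$\tilde R(s,y)=\frac{s^\ell Y(y/s)}{s^\ell\omega(y/s)}$$
is a quotient of polynomials in $(s,y)$.

Choose a real $y_0$ at which the leading form of $\omega$ is nonzero. There are $\varrho,L>0$ such that the denominator of $\tilde R$ is nonzero and $\|\partial_y\tilde R\|\le L$ for $|s|\le\varrho$ and $\|y-y_0\|\le2\varrho$. For $0<s\le\varrho$, let $\mathcal B_s$ be the closed ball with center $y_0/s$ and radius $2\varrho/s$. On $\mathcal B_s$ we have $\omega\ne0$ and $R(a)=\tilde R(s,sa)$, so $\|DR\|\le sL$. This proves Item 2.

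Fix such an $s$ with $sL<1$ and $s\mathsf M\le\varrho$. If $\|b-y_0/s\|<\varrho/s$, the map $a\mapsto R(a)+b$ sends all of $\{\omega\ne0\}$ into $\mathcal B_s$, and it is a contraction on $\mathcal B_s$. So (4) has exactly one real solution for every $b$ in an open ball.

Now regard $\Phi(a)=a-R(a)$ as a morphism from $\{a\in\mathbb C^m:\omega(a)\ne0\}$ to $\mathbb C^m$. Its image contains that real ball, so it is Zariski dense. A dominant morphism between irreducible complex varieties of equal dimension has the same finite number $e$ of preimages over every point outside some proper algebraic subset [20, Proposition 7.16]. Let $\beta_1\not\equiv0$ be a polynomial that vanishes on this subset, and put $\beta=|\beta_1|^2$ on $\mathbb R^m$.

For real $b$ with $\beta(b)\ne0$, the nonreal preimages occur in conjugate pairs. The number of real solutions of (4) is therefore congruent to $e$ modulo $2$. Taking such a $b$ in the ball above shows that $e$ is odd. This proves Item 1.

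## Appendix B. Proof of Lemma 3.2

Fix $i$, and write $S=J_{1:i}^TJ_{1:i}$ and $\rho=\bar\rho_i$. Let $e_j$ be the $j$-th elementary symmetric function of the eigenvalues of $S$, with $e_0=1$. It is a polynomial in the entries of $S$. Set
$$\Delta_i=e_\rho,\qquad M_i=\sum_{j=0}^{\rho}(-1)^je_{\rho-j}S^j.$$

Suppose that $\operatorname{rank}S\le\rho$, and let $\mu_1,\dots,\mu_\rho$ be the $\rho$ largest eigenvalues. All others are zero, so
$$\Delta_i=\mu_1\cdots\mu_\rho,\qquad M_i=\prod_{j=1}^\rho(\mu_jI-S).$$
Thus $\Delta_i\ne0$ exactly when the rank is $\rho$. The matrix $M_i$ vanishes on the range of $S$ and equals $\Delta_iI$ on its kernel, so $M_i=\Delta_iN_{1:i}$. Take $M_i\prod_{j\ne i}\Delta_j$ as the $i$-th entry of $\mathbf M$.

## Appendix C. Proof of Lemma 3.3

We first reduce to polynomial inputs by a standard argument; compare [16]. Let $\phi$ be one of $\sigma,\Delta_1,\dots,\Delta_k$. Some input steers $x_0$ to a point where $\phi\ne0$. By Gronwall's inequality, so does every polynomial input sufficiently close to it in $L^1$. Along the resulting analytic trajectory, $\phi$ is not identically zero. Hence some Taylor coefficient of $\phi(x(t))$ at $t=0$ is nonzero.

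Each such Taylor coefficient is a polynomial in the coefficients of the input. Fix a degree that works for all $k+1$ functions $\phi$. Finitely many nonzero polynomials can be made nonzero simultaneously. So there is one polynomial input $\bar u$ along whose trajectory none of these functions has a zero Taylor series. The same is then true of their product $\sigma\Delta$.

Put $w=\bar u-\bar u(0)$, and expand
$$(\sigma\Delta)(x_a(t))=\sum_{j\ge0}\omega_j(a)t^j,\qquad(\sigma\mathbf M)(x_a(t))=\sum_{j\ge0}\mathbf Y_j(a)t^j.$$
The coefficients are polynomial in $a$, and some $\omega_j$ is nonzero at $a=\bar u(0)$. Let $l$ be the least index with $\omega_l\not\equiv0$. Put $\omega=\omega_l$ and $\mathbf Y=\mathbf Y_l$. Item 1 follows.

For $t\ge0$ we have $x_a(t)\in\mathcal A(x_0)$, so (5) applies. Since $\mathbf N$ is bounded, the second series is $O(t^l)$ as $t\downarrow0$. Hence $\mathbf Y_j(a)=0$ for $j<l$. Dividing the two series gives the limit in Item 2, which lies in $\mathbb P$ because $\mathbb P$ is closed.

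## Appendix D. Proof of Lemma 4.2

We rescale the state by the elapsed time, which turns (3) into an equation of Briot–Bouquet type. We then use the classical Lyapunov–Perron contraction.

**Factoring out the singularity.** For $x\in\Sigma_l$, both $\Delta(c(\theta,x,a))$ and, by (5), $\mathbf M(c(\theta,x,a))$ are $O(\theta^l)$. Taylor's formula with integral remainder gives smooth maps $\hat\Delta$ and $\hat{\mathbf M}$, defined near $\{0\}\times\mathcal D\times\mathbb R^m$, such that for $x\in\Sigma_l$,
$$\Delta(c(\theta,x,a))=\theta^l\hat\Delta(\theta,x,a),\qquad\mathbf M(c(\theta,x,a))=\theta^l\hat{\mathbf M}(\theta,x,a). \tag{9}$$
Both maps are polynomial in $a$ at $(\theta,x)=(0,x_0)$, and $\hat\Delta(0,x_0,\cdot)\not\equiv0$. Where this polynomial is nonzero, $\Pi(a)=(\hat{\mathbf M}/\hat\Delta)(0,x_0,a)$ is a limit of values of $\mathbf N$, so it lies in $\mathbb P$. By Definition 2.2,
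$$R(a)=\alpha(x_0)+B(x_0)\Psi(t_0,x_0,\Pi(a))$$
is a bounded rational map on that set.

**Rescaling.** Put $\theta=t-t_1$, and define $\zeta=(\zeta_0,\dots,\zeta_{r-1})$ by
$$q^{(j)}(t)=\partial_\theta^jc(\theta,x_1,0)+\frac{\theta^{r-j}}{(r-j)!}\zeta_j\qquad(0\le j<r).$$
Write the resulting state as $X=X(\theta,x_1,\zeta)$. Then $q=c(\theta,x_1,\zeta_0)$ and $X(0,x_1,\zeta)=x_1$. Where $\theta>0$ and $\hat\Delta(\theta,x_1,\zeta_0)\ne0$, differentiation shows that (3) is equivalent to
$$\theta\frac{d\zeta_j}{d\theta}=(r-j)(\zeta_{j+1}-\zeta_j)\qquad(0\le j<r), \tag{10}$$
where $\zeta_r$ stands for
$$\alpha(X)+B(X)\Big[\Psi\big(t_1+\theta,X,(\hat{\mathbf M}/\hat\Delta)(\theta,x_1,\zeta_0)\big)+d(t_1+\theta)\Big].$$

**A hyperbolic equilibrium.** Freeze the right-hand side of (10) at $(\theta,t_1,x_1,d)=(0,t_0,x_0,b)$. Then $\zeta_r=R(\zeta_0)+B(x_0)b$. The frozen right-hand side vanishes at $\zeta^*=(a,\dots,a)$ exactly when
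$$a=R(a)+B(x_0)b. \tag{11}$$
Its Jacobian $A(a)$ at $\zeta^*$ is an affine function of $DR(a)$. If $DR(a)$ is replaced by zero, this Jacobian becomes block triangular with eigenvalues $-1,\dots,-r$.

The rational function
$$\chi(a)=\det\big(A(a)\otimes I+I\otimes A(a)\big)$$
is the product of all sums of two eigenvalues of $A(a)$, repetitions included. By Item 2 of Lemma 3.1, it is not identically zero. Where $\chi(a)\ne0$, the real matrix $A(a)$ has no eigenvalue on the imaginary axis.

Include $\hat\Delta(0,x_0,\cdot)$ and the numerator of $\chi$ as factors of the denominator of $R$. Item 1 of Lemma 3.1 then gives a polynomial $\beta_0$. Put $\beta(b)=\beta_0(B(x_0)b)$, which is nonzero because $B(x_0)$ is invertible. Whenever $\beta(b)\ne0$, equation (11) has a solution $a$ for which $\hat\Delta(0,x_0,a)\neq0$ and $A=A(a)$ is hyperbolic.

**A bounded solution.** With $\theta=e^s$ and $y=\zeta-\zeta^*$, equation (10) becomes
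$$y'=Ay+g(s,y),\qquad -\infty<s\le s_2:=\log(t_2-t_1). \tag{12}$$
Let $E_-$ and $E_+$ be the stable and unstable spectral projections of $A$. Put $H(s)=e^{As}E_-$ for $s>0$ and $H(s)=-e^{As}E_+$ for $s<0$. Then $K=\int_{\mathbb R}\|H(s)\|\,ds$ is finite.

The right-hand side of (10) is $C^1$ in $\zeta$, $\theta$, $t_1$, $x_1$, and the value of $d$, near the frozen point. We can therefore choose first $\varrho>0$ and then $\tau>0$ such that, for all data allowed in the lemma and all $\|y\|\le\varrho$,
$$X\in\mathcal D,\qquad\hat\Delta\ne0,\qquad\|\partial_yg(s,y)\|\le\frac1{2K},\qquad\|g(s,0)\|\le\frac{\varrho}{2K}.$$
The operator
$$(\mathcal Ty)(s)=\int_{-\infty}^{s_2}H(s-s')\,g(s',y(s'))\,ds'$$
maps the continuous functions on $(-\infty,s_2]$ bounded by $\varrho$ into themselves, with Lipschitz constant at most $1/2$. Its fixed point solves (12).

Since $\zeta$ is bounded, the corresponding state tends to $x_1$ as $t\downarrow t_1$. Its velocity is bounded, so it is a Carathéodory solution on $[t_1,t_2]$. By (9), it lies outside $\Sigma$ for $t>t_1$.

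The operator $\mathcal T$ uses $d$ only on $[t_1,t_2]$. After the shift $s\mapsto s-s_2$, it acts on a fixed space and depends continuously on $(t_1,t_2,x_1,d)$. Its fixed point has the same two properties.
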